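# The Price of Depth in $K$-Level Stochastic Optimization: Empirical Risk Minimization Needs $\exp(\Theta(\sqrt{K\log K}))$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability-based excess risk bounds for $K$-level stochastic optimization grow like $L_f^{2K}$, where $L_f$ is the Lipschitz constant of a sampled level. They do so even when every level is nonexpansive after averaging, so that depth does not enlarge the objective. We determine how far this factor can be lowered for smooth, strongly convex empirical risks in arbitrary dimension. For fixed $L_f\ge2$ and $n$ samples per level, we prove three results. (1) The excess risk of every algorithm is at most a constant times its optimization error, plus $\exp(O(\sqrt{K\log K}))/n$. (2) This exponent is optimal. For $n\le\exp(c\sqrt{K\log K})$, there is a problem whose empirical risk is always a quadratic with condition number one, yet every accurate empirical minimizer is unstable and overfits. (3) A one-pass method needs only $\tilde O(K^3)$ samples per level on the same class of problems.

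## 1 Introduction

In $K$-level stochastic optimization, the objective is a composition of $K$ expectations, each observed through its own sample. Pan et al. [1] gave a stability analysis for this setting and applied it to the recursive momentum method SVMR [2]. They split the excess risk into generalization and optimization errors, and control the first through level-wise uniform stability. In the strongly convex case, their Theorems 1 and 9 produce a term of order $\sum_k L_f^{2K}/(\mu n_k)$, even if all of SVMR's estimators are exact.

Some exponential dependence is to be expected when the objective itself has Lipschitz constant $L_f^K$. However, $L_f$ describes the sampled levels, whereas the objective depends only on their means. For example, apply inverted dropout with rate $1/2$ to a bounded 1-Lipschitz layer. The sampled level is 2-Lipschitz, but its mean is 1-Lipschitz. Problems with nonexpansive mean levels thus separate the statistical effect of depth from a change of scale. For these problems we ask two questions.

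*How far can the factor $L_f^{2K}$ be reduced? Is the remaining cost inherent in the problem, or is it caused by minimizing the empirical risk?*

The answers are governed by
$$\Psi=\sqrt{K\,\log L_f\,\log(KL_f)},$$
which is $\Theta(\sqrt{K\log K})$ for fixed $L_f$. Our contributions are the following.

- We replace $L_f^{2K}$ by $e^{O(\Psi)}$. The bound holds for every algorithm, including SVMR, and has no $n^{-1/2}$ term. Its proof uses subsampling in place of stability.
- We construct a problem showing that $e^{\Omega(\Psi)}$ is necessary. Below this sample size, the sum of the generalization and optimization errors is bounded away from zero for every algorithm. Hence no refinement of the approach in [1] can give a bound polynomial in $K$.
- We show that the same class is learnable with polynomially many samples. Empirical risk minimization (ERM) is therefore superpolynomially suboptimal in depth, despite strong convexity.

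## 2 Related Work

**Stability and overfitting.** Uniform stability was introduced by Bousquet and Elisseeff [3] and applied to SGD by Hardt et al. [4]. Yang et al. [5] extended it to two levels, and Pan et al. [1], the closest work to ours, to $K$ levels. At one level, ERM has excess risk $O(L_f^2/(\mu n))$ for strongly convex Lipschitz losses, but can fail without strong convexity [6, 7]. Our construction borrows from those counterexamples the idea of reserving a direction for every possible dataset. Its other ingredients make this memorization compatible with smooth levels, bounded noise, and strong convexity for every dataset.

**Multi-level optimization.** Algorithms with level-independent rate exponents appear in [2, 8, 9, 10]. Their constants involve products of per-level Lipschitz or moment bounds. Sample average approximation for conditional compositions is studied in [11] and, for many stages, in [12]. The exponential cost in [12] counts the leaves of a scenario tree, whereas we count samples at a single level. We know of no earlier subexponential dimension-free bound for ERM under our assumptions, nor of a superpolynomial lower bound.

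## 3 Preliminaries and Warm Up

### 3.1 The $K$-level Problem

Let $\mathcal X$ be a compact convex subset of the Euclidean unit ball of $\mathbb R^{d_0}$. Level $k$ is a random map $f_k^\nu:\mathbb R^{d_{k-1}}\to\mathbb R^{d_k}$ with mean $f_k$, and $d_K=1$. The dataset $S=(S_1,\dots,S_K)$ contains $n_k$ i.i.d. samples for level $k$, independently across levels. Put $n=\min_k n_k$, let $f_{k,S}$ be the average of $f_k^\nu$ over $S_k$, and define
$$F=f_K\circ\cdots\circ f_1,\qquad F_S=f_{K,S}\circ\cdots\circ f_{1,S}.$$
Jacobians carry the operator norm. A map is $H$-smooth if its Jacobian is $H$-Lipschitz. Throughout, $K\ge2$ and $L_f\ge2$.

**Assumption 1 (Sampled Levels).** Every $f_k^\nu$ is $L_f$-Lipschitz and $L_f$-smooth. For some $\sigma>0$, we have $\|f_k^\nu(y)-f_k^{\nu'}(y)\|\le\sigma$ for all $k,y,\nu,\nu'$.

**Assumption 2 (Empirical Risk).** For every dataset, of any sizes, $F_S$ is $\mu$-strongly convex and $L$-smooth on $\mathcal X$.

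**Assumption 3 (Nonexpansive Means).** Every $f_k$ is 1-Lipschitz.

Assumptions 1 and 2 are the hypotheses of [1], with "almost every dataset" read as "every dataset" and with constants independent of the sample sizes. The two readings agree for discrete distributions. In particular, an empirical variance bound for every dataset is equivalent to our bound by $\sigma$, up to a factor of two. The Jacobian variance is automatically at most $4L_f^2$. Assumption 3 is the normalization explained in the introduction.

### 3.2 Excess Risk and Stability

Let $x_*$ minimize $F$ over $\mathcal X$. For a randomized algorithm $A$ with output in $\mathcal X$, write
$$\begin{aligned}
\mathrm{Exc}(A)&=\mathbb E[F(A(S))-F(x_*)],\\
\mathrm{Gen}(A)&=\mathbb E[F(A(S))-F_S(A(S))],\\
\mathrm{Opt}(A)&=\mathbb E[F_S(A(S))-\min\nolimits_{\mathcal X}F_S].
\end{aligned}$$
The excess risk bounds of [1, 5] are obtained by bounding $\mathrm{Gen}+\mathrm{Opt}$.

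**Definition 1 (Uniform Stability [1]).** We write $\epsilon_k(A)$ for the supremum of $\mathbb E_A\|A(S)-A(\tilde S)\|$ over datasets that differ in one sample at level $k$.

### 3.3 Estimation at a Fixed Point

Write $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$ and $\zeta=1+\sigma\sqrt K$.

**Proposition 1.** Under Assumptions 1 and 3, every fixed $x$ satisfies
$$\|F_S(x)-F(x)\|_{L^2}\le\sigma\sqrt{K/n},\qquad \|\nabla F_S(x)-\nabla F(x)\|_{L^2}\le 2\zeta L_f^K/\sqrt n .$$

Letting $n\to\infty$ shows that $F$ inherits the strong convexity and smoothness in Assumption 2.

**Remark 1.** Values are cheap to estimate because the input of a level is independent of that level's sample. The vector propagated backward into a level does depend on its sample, through the forward pass. It can therefore select directions in which the empirical Jacobian expands.

## 4 Stability and Generalization

All proofs are in the appendices.

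### 4.1 Upper Bound

**Theorem 1 (Excess Risk, Upper Bound).** There is an absolute constant $C$ such that, under Assumptions 1–3, every algorithm satisfies
$$\mathrm{Exc}(A)\le\frac{2L}{\mu}\,\mathrm{Opt}(A)+\frac{\Gamma e^{C\Psi}}{n},\qquad \Gamma=\frac L\mu\Big(1+\frac1\mu\Big)(1+L)(1+\sigma)^2 .$$

**Remark 2.** The proof splits the output into components according to the last $m$ levels on which they depend. Handling these components costs $(KL_f)^{O(m)}$. Subsampling each of the $m$ levels by a factor $L_f^{2K/m}$ then cancels the $L_f^K$ in Proposition 1. The two costs balance at $e^{\Theta(\Psi)}$.

### 4.2 Lower Bound

**Theorem 2 (Excess Risk and Stability, Lower Bound).** There are absolute constants $c,\mu_0,C_0,K_0>0$ with the following property. Let $K\ge K_0$, $L_f\ge2$ and $1\le n\le e^{\Psi/250}$. Some problem with finite sample spaces satisfies Assumptions 1–3 with $\mu=L=\mu_0$ and $\sigma=C_0L_f$, and with $n$ samples per level every algorithm obeys

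1. $\mathrm{Exc}(A)+\mathrm{Opt}(A)\ge c$;
2. $\mathrm{Gen}(A)+\mathrm{Opt}(A)\ge c$;
3. $\epsilon_2(A)+\mathrm{Opt}(A)\ge c$.

On $\mathcal X$, this problem has $F(x)=\frac{\mu_0}2\|x\|^2$, and $F_S-F$ is affine for every dataset.

For these parameters $\Gamma=O(L_f^2)=e^{O(\Psi)}$, so the two theorems match.

**Corollary 1 (Sample Complexity of ERM).** Consider all problems satisfying Assumptions 1–3 with the parameters of Theorem 2. The sample size per level beyond which ERM always has excess risk at most $c/2$ is $e^{\Theta(\Psi)}$. The best coefficient of $1/n$ in a uniform excess risk bound for ERM is also $e^{\Theta(\Psi)}$.

**Remark 3 (Convex setting).** The same threshold holds without strong convexity. Theorem 2 applies unchanged. For the upper bound, Proposition 2 in Appendix C allows $\mu=0$. Applying the proof of Theorem 1 to the minimizer of $F_S+\frac\lambda2\|\cdot\|^2$ gives excess risk $\lambda/2+O_{\lambda,L,\sigma}(e^{C\Psi}/n)$ and optimization error at most $\lambda/2$.

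**Remark 4 (Scope).** Theorem 2 does not say that SVMR stopped early must overfit. It says that accurate empirical optimization overfits, and that a bound on $\mathrm{Gen}+\mathrm{Opt}$ cannot certify any stopping rule.

The example uses very high dimension and a thin polytope as its domain. Excluding either feature in the following ways makes the cost polynomial.

- Suppose the Jacobian variance is at most $\sigma_J^2$ in Frobenius norm. Each empirical Jacobian then has conditional root-mean-square operator norm at most $1+\sigma_J/\sqrt n$. The gradient bound of Proposition 1 becomes polynomial in $K$ once $n\ge K^2\sigma_J^2$.
- Suppose $\mathcal X$ contains a ball of radius $\varrho$ around $x_*$. Convexity and $|F_S-F|\le K\sigma$ give $\|\nabla F_S(x_*)\|\le1+2K\sigma/\varrho$. Using this in Step 3 of Appendix C, with $m=1$ and $s=\lfloor\sqrt n\rfloor$, gives sample complexity polynomial in $K$ and $1/\varrho$.

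### 4.3 Learning Without Minimizing the Empirical Risk

Algorithm 1 in Appendix A uses separate fresh batches for its forward and backward passes. This is a standard device in compositional optimization. We record its dependence on depth to complete the separation.

**Theorem 3 (Excess Risk, One Pass).** Let Assumptions 1–3 hold and $n\ge2$. Put $T=\lceil(L/\mu)\log n\rceil$ and $n_0=\lfloor n/(2T)\rfloor$. If $n_0\ge KL_f^2$, then Algorithm 1 satisfies
$$\mathrm{Exc}\le\frac{4L}n+\frac{2LL_f^2(3K+\sigma^2K^3)}{\mu^2n_0}.$$

## 5 Conclusion

With nonexpansive mean levels and fixed $L_f\ge2$, the exponential depth factor in the statistical term of [1] can be lowered to $\exp(\Theta(\sqrt{K\log K}))$ and no further. This cost is paid by every method that accurately minimizes the empirical risk, while a one-pass method avoids it. We have not determined the constant in the exponent.

## Appendix A: Results Summary and Algorithm

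The table treats $L_f,\sigma,L,\mu$ as constants.

| Result | Applies to | Dependence on depth |
|---|---|---|
| [1], Theorems 1 and 9 | SVMR | bound contains $KL_f^{2K}/n$ |
| Theorem 1 | every algorithm | $\mathrm{Exc}\lesssim\mathrm{Opt}+e^{O(\sqrt{K\log K})}/n$ |
| Theorem 2 | every algorithm | $\mathrm{Exc}+\mathrm{Opt}\gtrsim1$ for $n\le e^{c\sqrt{K\log K}}$ |
| Theorem 3 | Algorithm 1 | $\mathrm{Exc}\lesssim K^3\log n/n$ |

**Algorithm 1.** Start at any $x\in\mathcal X$, repeat the following $T$ times, and output the last iterate.

1. Take two unused batches $B_k,B_k'$ of size $n_0$ from each $S_k$.
2. Set $\hat u_0=x$ and $\hat u_k=f_{k,B_k}(\hat u_{k-1})$ for $k=1,\dots,K$.
3. Set $\hat b_K=1$ and $\hat b_{k-1}=\nabla f_{k,B'_k}(\hat u_{k-1})^\top\hat b_k$ for $k=K,\dots,1$.
4. Replace $x$ by the projection of $x-\hat b_0/L$ onto $\mathcal X$.

## Appendix B: Useful Lemmas

Assumptions 1 and 3 hold throughout this appendix.

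*Proof of Proposition 1.* Let $u_k$ and $\hat u_k$ be the outputs of the first $k$ population and empirical levels at $x$. Since $S_k$ is independent of $\hat u_{k-1}$,
$$\mathbb E\|\hat u_k-u_k\|^2\le\mathbb E\|\hat u_{k-1}-u_{k-1}\|^2+\sigma^2/n\le k\sigma^2/n.\tag{1}$$
This proves the first claim.

Put $g_S=\nabla F_S(x)-\nabla F(x)$, $J_k=\nabla f_k(u_{k-1})$ and $\hat J_k=\nabla f_{k,S}(\hat u_{k-1})$. The vector $b_k=(J_K\cdots J_{k+1})^\top$ is deterministic and has norm at most one. Telescoping gives, for every $v$,
$$\langle g_S,v\rangle=\sum_{k=1}^K\langle e_k,\hat J_{k-1}\cdots\hat J_1v\rangle,\qquad e_k=(\hat J_k-J_k)^\top b_k.\tag{2}$$
Add and subtract $\nabla f_{k,S}(u_{k-1})^\top b_k$, which is an average of i.i.d. vectors of norm at most $L_f$. Smoothness and (1) yield
$$\|e_k\|_{L^2}\le L_f\|\hat u_{k-1}-u_{k-1}\|_{L^2}+L_f/\sqrt n\le L_f\zeta/\sqrt n.\tag{3}$$
The second claim follows from $\|\hat J_j\|\le L_f$ and $\sum_{k\le K}L_f^k\le2L_f^K$. ∎

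**Lemma 1.** Let $h$ be a composition of consecutive empirical levels. Suppose at most $m$ of them have fixed datasets, and the others have independent random samples of size at least $KL_f^2$. Put $B=2L_f^m$. For fixed $y,y',v$,
$$\|h(y)-h(y')\|_{L^2}\le B\|y-y'\|,\qquad\|\nabla h(y)v\|_{L^2}\le B\|v\|.$$
Moreover, $y\mapsto\mathbb Eh(y)$ is $KL_fB^3$-smooth.

*Proof.* A random level has a nonexpansive mean and is independent of its input. It therefore multiplies the mean square of a difference, or of a tangent vector, by at most $1+L_f^2/n_k\le1+1/K$. Set $\lambda_j=\sqrt{1+1/K}$ for a random level and $\lambda_j=L_f$ for a fixed one. Every product of distinct levels' $\lambda_j$ is at most $B$, which proves the first two bounds.

Let $y_j,y'_j$ be the trajectories from $y,y'$. Let $v_j,v'_j$ be the corresponding tangent vectors, both started at $v$. Then
$$\begin{aligned}
\mathbb E\|v_j-v_j'\|&\le\lambda_j\mathbb E\|v_{j-1}-v'_{j-1}\|+L_f\mathbb E\big[\|y_{j-1}-y'_{j-1}\|\,\|v'_{j-1}\|\big]\\
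&\le\lambda_j\mathbb E\|v_{j-1}-v'_{j-1}\|+L_fB^2\|y-y'\|\,\|v\|.
\end{aligned}$$
Unrolling this recursion proves the last claim. ∎

**Lemma 2.** Let $n\ge KL_f^2$, and let the random vector $V$ be a function of the samples of at most $m$ levels. Then
$$|\mathbb E\langle g_S,V\rangle|\le KL_f\zeta B\,\|V\|_{L^2}/\sqrt n .$$

*Proof.* Conditioning on those levels, Lemma 1 gives $\|\hat J_{k-1}\cdots\hat J_1V\|_{L^2}\le B\|V\|_{L^2}$. Now apply Cauchy–Schwarz and (3) to (2). ∎

For $J\subseteq[K]$ and $1\le s\le n$, form $S^J$ by keeping a uniformly random set of $s$ sample positions at each level in $J$. These sets are independent of each other and of $S$. All other levels are kept whole. Thus $S^J$ is itself an i.i.d. dataset.

Let $\mathbb E_k$ denote integration over $S_k$.

**Lemma 3.** If $V=V(S)$ satisfies $\mathbb E_kV=0$ for all $k\in J$, then
$$\big\|\mathbb E[V\mid S^J,\text{ kept positions}]\big\|_{L^2}\le(s/n)^{|J|/2}\|V\|_{L^2}.$$

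*Proof.* Use the Hoeffding decomposition [13], $V=\sum_UV_U$, indexed by sets $U$ of sample positions. The terms are orthogonal. Each $V_U$ depends only on the samples in $U$ and has mean zero in each of them.

The hypothesis forces $V_U=0$ unless $U$ meets every level in $J$. Conditioning retains exactly the terms for which all of $U$ is kept. For a nonzero term, this event has probability at most $(s/n)^{|J|}$. ∎

## Appendix C: The Upper Bound

Put $m_*=\sqrt{K\log L_f/\log(KL_f)}$. Then
$$1\le m_*\le\sqrt K,\qquad\Psi=m_*\log(KL_f),\qquad K\log L_f=m_*\Psi.\tag{4}$$

**Proposition 2.** Let Assumptions 1–3 hold, allowing $\mu=0$, and let $n\ge e^{2\Psi}$. Fix $x_0\in\mathcal X$ and put $g_S=\nabla F_S(x_0)-\nabla F(x_0)$. Every function $X=X(S)$ with values in $\mathcal X-x_0$ satisfies
$$|\mathbb E\langle g_S,X\rangle|\le\Delta\|X\|_{L^2}+\Delta^2,\qquad\Delta^2=e^{C'\Psi}(1+L)(1+\sigma)^2/n,$$
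where $C'$ is an absolute constant.

*Proof.* Let $r=\|X\|_{L^2}$, which we may assume positive. Put $m=\lceil m_*\rceil$ and $s=\lfloor ne^{-2\Psi}\rfloor$. By (4),
$$n\ge KL_f^2,\qquad(KL_f)^m\le e^{2\Psi},\qquad(s/n)^{m/2}\le L_f^{-K},\qquad s\ge ne^{-2\Psi}/2.\tag{5}$$

**Step 1 (Decomposition).** The orthogonal projections $P_I=\prod_{k\in I}(1-\mathbb E_k)\prod_{k\notin I}\mathbb E_k$, for $I\subseteq[K]$, sum to the identity. Group the sets of size at least $m$ by the set $J$ of their $m$ largest elements. This gives
$$X=\sum_{|I|<m}P_IX+\sum_{|J|=m}\Pi_JX,\qquad\Pi_J=\prod_{k\in J}(1-\mathbb E_k)\prod_{k>\min J,\ k\notin J}\mathbb E_k.$$
There are at most $(K+1)^m$ terms, each of $L^2$ norm at most $r$.

**Step 2 (Few levels).** For $|I|<m$, Lemma 2 gives
$$|\mathbb E\langle g_S,P_IX\rangle|\le KL_f\zeta Br/\sqrt n.\tag{6}$$

**Step 3 (Subsampling removes the correlation).** Fix $J$ with $|J|=m$. Apply Proposition 1 to $S^J$ and Lemma 3 to $\Pi_JX$. By Cauchy–Schwarz and (5),
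$$|\mathbb E\langle g_{S^J},\Pi_JX\rangle|\le\frac{2\zeta L_f^K}{\sqrt s}\Big(\frac sn\Big)^{m/2}r\le\frac{2\zeta r}{\sqrt s}.\tag{7}$$

**Step 4 (Subsampling changes little).** Expand $\Pi_JX$ as a signed sum of $2^m$ conditional expectations $X'$ of $X$. Each $X'$ takes values in $\mathcal X-x_0$ and has $\|X'\|_{L^2}\le r$. It depends only on the levels in $J$ and those below $\min J$.

We claim that for every $t\in[0,1]$,
$$\big|\mathbb E[F_{S^J}(x_0+tX')-F_S(x_0+tX')]\big|\le\beta:=K^2L_fB^3\sigma^2/s.\tag{8}$$
Pass from $F_S$ to $F_{S^J}$ one level $j\in J$ at a time, leaving the argument unchanged. Condition on $S_k$ for all $k\le j$ and all $k\in J$, and on the kept positions at levels other than $j$. This fixes $X'$ and the input $y$ of level $j$.

The levels above $j$ satisfy the hypotheses of Lemma 1, so their expected composition $\bar h$ is $KL_fB^3$-smooth. The subsample average $f_{j,S^J}(y)$ has conditional mean $f_{j,S}(y)$ and variance at most $\sigma^2/s$. The linear term in Taylor's formula therefore has mean zero, and
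$$\big|\mathbb E\bar h(f_{j,S^J}(y))-\bar h(f_{j,S}(y))\big|\le KL_fB^3\sigma^2/(2s).$$
Summing over $j\in J$ proves (8).

For both $F_S$ and $F_{S^J}$, the first-order Taylor remainder from $x_0$ to $x_0+tX'$ lies in $[0,Lt^2\|X'\|^2/2]$. Using (8) at $0$ and at $t>0$ gives
$$|\mathbb E\langle g_S-g_{S^J},X'\rangle|\le2\beta/t+Ltr^2/2.$$
Choose $t=\min\{1,2\sqrt{\beta/L}/r\}$ and sum over the $2^m$ terms:
$$|\mathbb E\langle g_S-g_{S^J},\Pi_JX\rangle|\le2^{m+1}\big(\beta+r\sqrt{\beta L}\big).\tag{9}$$

Finally, sum (6), (7) and (9) over the decomposition. By (5), each of $K$, $L_f$, $B$, $2^m$, $(K+1)^m$ and $n/s$ is $e^{O(\Psi)}$. This proves the proposition. ∎

*Proof of Theorem 1.* Since $F$ is 1-Lipschitz, $\mathrm{Exc}\le2$. This settles the case $n<e^{2\Psi}$.

Otherwise, fix the internal randomness of $A$; we average over it at the end. Put $X=A(S)-x_*$, $r=\|X\|_{L^2}$ and $G=\mathbb E\langle\nabla F(x_*),X\rangle$. Optimality of $x_*$ gives $G\ge0$. By strong convexity of $F_S$ and Proposition 2,
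$$\mathrm{Opt}\ge\mathbb E[F_S(A(S))-F_S(x_*)]\ge G+\frac\mu2r^2-\Delta r-\Delta^2\ge G+\frac\mu4r^2-\Big(1+\frac1\mu\Big)\Delta^2 .$$
Smoothness of $F$ gives
$$\mathrm{Exc}\le G+\frac L2r^2\le\frac{2L}\mu\Big(G+\frac\mu4r^2\Big).$$
Combining the two inequalities proves the theorem. ∎

## Appendix D: The Lower Bound

The construction has an early half and a late half. The decision variable guesses the early dataset exactly, and a correct guess is amplified by $L_f$ at each early level. This gain pays for decoding a guess of the late dataset from its low-degree moments. A correct late guess is amplified in turn, which pays for checking the early guess. Since only moments enter the final value, the reward is affine in the decision variable.

### D.1 Parameters

Set
$$R=e^{\Psi/250},\quad m=\lfloor m_*\rfloor,\quad M=\lfloor(K-3)/2\rfloor,\quad N=\lceil R^3\rceil,\quad Q=MN,\quad\gamma=L_f-1.$$
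Let $D\le Q^{2m}$ be the number of nonempty subsets of $[M]\times[N]$ of size at most $2m$. Define
$$\tau=\frac1{4QD^2},\qquad W=\frac{20}{\tau^3},\qquad\delta=\frac1{2\gamma^m\binom Mm}.$$

We have $m_*^2\ge K/(1+\log_2K)$ uniformly in $L_f\ge2$. Hence, for a large absolute $K_0$,
$$R\ge KL_f,\qquad R\ge n,\qquad K/4\le M\le K/2,\qquad Q\le R^4.$$
By (4), $L_f^M\ge e^{m_*\Psi/4}\ge R^{62m}$, whereas $W=1280Q^3D^6\le1280R^{60m}$. Also,
$$\gamma^m\binom Mm\ge(\gamma M/m)^m\ge(L_f\sqrt K/8)^m\ge(KL_f)^{m/4}\ge e^{\Psi/8}.$$
For large $K_0$ we therefore have
$$L_f^M\ge2W,\qquad\delta\le R^{-31}.\tag{10}$$

### D.2 Two Building Blocks

**Clipping.** Every Euclidean space has a radial map $\rho$ that is the identity on the unit ball, 1-Lipschitz, 1-smooth, and bounded by an absolute constant.

To build it, take $\rho_0(y)=\phi(\|y\|)y/\|y\|$, where $\phi$ is smooth and concave, equals $t$ on $[0,1]$, and is constant on $[2,\infty)$. This map is 1-Lipschitz and $H$-smooth for some $H\ge1$ independent of the dimension. Put $\rho=H\rho_0(\cdot/H)$.

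**Decoding moments.** Let $\alpha$ be uniform on $\{\pm1\}^{[M]\times[N]}$, and define
$$\Phi(\alpha)=D^{-1/2}\Big(\prod\nolimits_{i\in U}\alpha_i\Big)_{1\le|U|\le2m}\in\mathbb R^D .$$
Then $\|\Phi\|=1$, $\mathbb E_\alpha\Phi=0$ and $\mathbb E_\alpha\Phi\Phi^\top=I/D$. Let $\mathcal P$ be the convex hull of the range of $\Phi$; it has nonempty interior. Let $\mathcal H$ be the Euclidean space of $\mathbb R^2$-valued functions of $\alpha$, with squared norm $\mathbb E_\alpha|\cdot|^2$.

The next lemma uses regularized maximum entropy, as in [14], with a linear correction that makes the moments exact.

**Lemma 4.** There is a $W$-Lipschitz, $W$-smooth map $w:\mathbb R^D\to\mathcal H$ such that, for $t\in[0,1]$ and $\xi\in t\mathcal P$,
$$\mathbb E_\alpha|w(\xi)|^2=2,\qquad\mathbb E_\alpha\big[|w(\xi)|^2\Phi\big]=\xi,\qquad\|w(\xi)-w(0)\|^2\le tQ.$$

*Proof.* Let $Z(\theta)=\log\mathbb E_\alpha e^{\langle\theta,\Phi\rangle}$. Since $Z+\frac\tau2\|\cdot\|^2$ is strongly convex, the equation
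$$\nabla Z(\theta)+\tau\theta=\xi$$
defines a smooth function $\theta(\xi)$ on $\mathbb R^D$, with $\theta(0)=0$. Set
$$\pi=e^{\langle\theta,\Phi\rangle-Z(\theta)},\qquad q=\tau D\langle\theta,\Phi\rangle,\qquad w(\xi)=\big(\sqrt\pi,\psi(q)\big).$$
Here $\psi(q)=\sqrt{1+q}$ on $[-\frac12,\frac12]$, continued by its tangent lines. Both $\psi$ and $\psi'$ are 1-Lipschitz.

*Regularity.* The second and third derivatives of $Z$ are central moments of unit vectors, with norms at most 1 and 8. Since $\nabla\theta=(\nabla^2Z+\tau I)^{-1}$, the map $\theta$ is $\tau^{-1}$-Lipschitz and $8\tau^{-3}$-smooth.

Write $\bar\Phi=\Phi-\nabla Z$, so $\|\bar\Phi\|\le2$. The first two derivatives of $\sqrt\pi$ in $\theta$ are
$$\tfrac12\sqrt\pi\,\langle v,\bar\Phi\rangle,\qquad\sqrt\pi\Big(\tfrac14\langle v,\bar\Phi\rangle\langle v',\bar\Phi\rangle-\tfrac12\nabla^2Z[v,v']\Big).$$
For unit $v,v'$, their $L^2$ norms are at most 1 and 2. Since $\tau D\le1$, the component $\psi(q)$ is 1-Lipschitz and 1-smooth in $\theta$. Thus $w$ is $2\tau^{-1}$-Lipschitz and $(3\tau^{-2}+16\tau^{-3})$-smooth. Both constants are at most $W$.

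*Moments.* Let $\xi\in t\mathcal P$. We have $Z\ge0$ and $\max_\alpha\langle\theta,\Phi\rangle\le Z+Q$. Therefore
$$\mathbb E_\alpha[\pi\log\pi]+\tau\|\theta\|^2=\langle\theta,\xi\rangle-Z\le t(Z+Q)-Z\le tQ.\tag{11}$$
The entropy term is nonnegative, so $|q|\le D\sqrt{\tau Q}=1/2$. Hence $|w(\xi)|^2=\pi+1+q$. This has mean 2, and its product with $\Phi$ has mean $\nabla Z+\tau\theta=\xi$.

*Distance.* We have $w(0)=(1,1)$. The Hellinger–KL inequality gives $\mathbb E_\alpha(\sqrt\pi-1)^2\le\mathbb E_\alpha[\pi\log\pi]$. Also,
$$\mathbb E_\alpha(\psi(q)-1)^2\le\mathbb E_\alpha q^2=\tau^2D\|\theta\|^2\le\tau\|\theta\|^2.$$
Now (11) gives the last claim. ∎

### D.3 The Problem

At each level, the sample $\nu=(j,\varepsilon)$ is uniform on $\Omega=[N]\times\{\pm1\}$. Deterministic levels ignore it.

A *key* is a tuple $a=(a_1,\dots,a_M)$ of probability vectors on $\Omega$ with entries in $\frac1n\mathbb Z$. The decision variable is $x=(t_a,\xi_a)_a$, with one block in $\mathbb R\times\mathbb R^D$ for each key. The domain is
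$$\mathcal X=\Big\{x:\ t_a\ge0,\ \ \sum\nolimits_at_a\le\tfrac12,\ \ \xi_a\in t_a\mathcal P\Big\}.$$
It is a full-dimensional polytope in the unit ball and contains $0$.

We now define the levels and check Assumptions 1 and 3. Coordinates that are not mentioned are copied.

**Input level.** Map $x$ to $(x',y)$, where $x'=x/2$ and
$$y_a=Q^{-1/2}L_f^{-M}\big(w(\xi_a)-w(0)\big)\in\mathcal H .$$
The map acts blockwise. By (10), it is 1-Lipschitz and 1-smooth.

**Early levels, $k=1,\dots,M$.** Given $\nu$, update
$$y_a\leftarrow L_f\,\mathbf 1[a_k(\nu)>0]\,\rho(y)_a,$$
and append the coordinate vector $z_k=\mathbf 1_\nu\in\mathbb R^\Omega$.

This level is $L_f$-Lipschitz and $L_f$-smooth. Changing $\nu$ changes its output by $O(L_f)$. The mean multiplier of each block is at most $L_fn/(2N)\le1$, so the mean level is nonexpansive.

**Gate level.** For $z=(z_1,\dots,z_M)$, define
$$\chi_a(z)=\big(1-4R^2\|z-a\|^2\big)_+^2,\qquad\omega_a(z)=\prod_{k=1}^M\ \sum_{\nu:\,a_k(\nu)>0}z_k(\nu).$$
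Replace $(y,z)$ by $Y=(Y_0,0,\dots,0)\in\mathcal H^{m+1}$, where
$$Y_0=\delta\sum_a\chi_a(z)\Big(\sqrt Q\,\rho(y)_a+\omega_a(z)\,w(0)\Big).$$

Distinct keys are at least $\sqrt2/n$ apart, so the $\chi_a$ have disjoint supports. Each $\chi_a$ is $O(R)$-Lipschitz and $O(R^2)$-smooth.

On the support of $\chi_a$, the factors of $\omega_a$ differ from one by a total of at most $\sqrt{nM}/(2R)\le1/2$. There $\omega_a$ and its first two derivatives have norms at most $2$, $2R$ and $2R^2$.

It follows that $Y_0$ has Lipschitz and smoothness constants $O(\delta\sqrt QR^2)=O(R^{-27})$. For large $K_0$, the gate level is 1-Lipschitz and 1-smooth.

**Late levels, $k=1,\dots,M$.** Given $\nu=(j,\varepsilon)$, update simultaneously
$$Y_i(\alpha)\leftarrow Y_i(\alpha)+\gamma\,\varepsilon\,\alpha_{k,j}\,\rho(Y)_{i-1}(\alpha),\qquad1\le i\le m.$$
This level is $(1+\gamma)$-Lipschitz and $\gamma$-smooth, and $1+\gamma=L_f$. Changing $\nu$ changes its output by $O(L_f)$. Its mean is the identity.

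**Output level.** Return
$$4c_0\big(\|\rho(x')\|^2-\|\rho(Y)_m\|^2\big),$$
where the absolute constant $c_0\in(0,1]$ is small enough to make this map 1-Lipschitz and 1-smooth.

This uses $2M+3$ levels. If necessary, append one identity level to reach $K$. Assumptions 1 and 3 hold with $\sigma=C_0L_f$.

### D.4 The Population and Empirical Risks

In the population the late levels are identities, so $Y_m=0$. Hence
$$F(x)=c_0\|x\|^2\quad\text{on }\mathcal X.\tag{12}$$

Now take a dataset $S$ of arbitrary sizes. Let $r_k(\alpha)\in[-1,1]$ be the average of $\varepsilon\alpha_{k,j}$ over the sample of the $k$-th late level. Write $\mathrm{Sym}_i$ for the elementary symmetric polynomial of degree $i$, and set
$$\kappa_S(\alpha)=\Big(\mathrm{Sym}_m(r_1,\dots,r_M)\Big/\tbinom Mm\Big)^2\in[0,1].$$
This polynomial has degree at most $2m$ in $\alpha$. Therefore $\kappa_S=\bar\kappa_S+\langle h_S,\Phi\rangle$ for some $h_S\in\mathbb R^D$, where $\bar\kappa_S=\mathbb E_\alpha\kappa_S$. Under uniform $\alpha$ the $r_k$ are independent and centered, so
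$$0\le\bar\kappa_S\le\tbinom Mm^{-1}\le\tfrac12.$$

**Lemma 5.** For every dataset $S$, there are a key $a$ and a number $\lambda\in[0,1]$ such that
$$F_S(x)=c_0\Big(\|x\|^2-\lambda^2\big(2\bar\kappa_S+\langle h_S,\xi_a\rangle\big)\Big)\qquad\text{for all }x\in\mathcal X .$$
If all sample sizes equal $n$, then $\lambda=1$ and $a=a(S)$ is the tuple of empirical distributions of the early levels.

*Proof.* By Lemma 4, the input level produces $\|y\|^2\le L_f^{-2M}\sum_at_a\le L_f^{-2M}$. Each early level multiplies $\|y\|$ by at most $L_f$. So clipping is inactive up to and including the gate.

At the gate, $z$ is the tuple of early empirical distributions, and
$$y_a=Q^{-1/2}\,\omega_a(z)\big(w(\xi_a)-w(0)\big).$$
Let $a$ be a key nearest to $z$, and put $\lambda=\chi_a(z)\omega_a(z)\in[0,1]$. Then $Y_0=\delta\lambda\,w(\xi_a)$. When all sample sizes equal $n$, the tuple $z$ is itself a key and $\lambda=1$.

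As long as clipping remains inactive, the first $k$ late levels produce
$$Y_i=\gamma^i\,\mathrm{Sym}_i(r_1,\dots,r_k)\,Y_0,\qquad\|Y_i\|\le\sqrt2\,\delta\gamma^i\tbinom Mi .$$
Since $m\le\sqrt K$ and $M\ge K/4$, the numbers $\gamma^i\binom Mi$ at least double at each step up to $i=m$. Hence $\|Y\|^2\le2\cdot\frac14\cdot\frac43<1$. By induction, clipping is never active.

At the output level, Lemma 4 gives
$$4\|Y_m\|^2=\lambda^2\,\mathbb E_\alpha\big[|w(\xi_a)|^2\kappa_S\big]=\lambda^2\big(2\bar\kappa_S+\langle h_S,\xi_a\rangle\big).\qquad∎$$

Since $\mathcal X$ has nonempty interior, Lemma 5 also determines $\nabla F_S$ on $\mathcal X$. Thus Assumption 2 holds with $\mu=L=\mu_0:=2c_0$.

### D.5 Proof of Theorem 2

Let all sample sizes equal $n$. With probability at least $1-Mn^2/(2N)\ge3/4$, no index $j$ repeats within the sample of any late level. On this event, some $\alpha^*$ agrees with all the observed late signs, so $\kappa_S(\alpha^*)=1$.

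Consider the point whose only nonzero block is $(t_{a(S)},\xi_{a(S)})=\frac18(1,\Phi(\alpha^*))$. By Lemma 5, its empirical risk minus $F_S(0)$ equals
$$c_0\Big(\frac1{32}-\frac{1-\bar\kappa_S}8\Big)\le-\frac{c_0}{32}.$$
Since $\min_{\mathcal X}F_S\le F_S(0)$ always holds,
$$\mathbb E\big[F_S(0)-\min\nolimits_{\mathcal X}F_S\big]\ge3c_0/128.\tag{13}$$

**Claim 2.** We have $F\ge0\ge F_S(0)$. Therefore (13) gives
$$\mathrm{Gen}+\mathrm{Opt}=\mathbb E\big[F(A(S))-\min\nolimits_{\mathcal X}F_S\big]\ge3c_0/128.$$

**Claims 1 and 3.** Let $\bar t=\mathbb E\,t_{a(S)}(A(S))$ be the expected mass that the output places on the correct key. Since $\xi_a\in t_a\mathcal P$ and $\kappa_S-\bar\kappa_S\le1$, we have $\langle h_S,\xi_a\rangle\le t_a$. Lemma 5 and (13) yield
$$\mathrm{Opt}\ge c_0(3/128-\bar t\,).$$

*Case 1 ($\bar t\le1/64$).* Here $\mathrm{Opt}\ge c_0/128$, which gives both claims.

*Case 2 ($\bar t>1/64$).* By (12) and Jensen's inequality, $\mathrm{Exc}\ge c_0\bar t^{\,2}\ge c_0/4096$.

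For stability, form $\tilde S$ by independently resampling one example of level 2, the first early level. Given $\tilde S$ and the randomness of $A$, the key $a(S)$ is uniform over $2N$ distinct keys. Since $\sum_at_a\le1/2$,
$$\mathbb E\,t_{a(S)}(A(\tilde S))\le1/(4N).$$
Hence $\epsilon_2(A)\ge\bar t-1/(4N)\ge1/128$.

All three claims hold with $c=c_0/4096$. ∎

## Appendix E: The One-Pass Method

*Proof of Theorem 3.* Fix the current iterate $x$ and condition on the forward batches. The backward Jacobians are then independent, with means $\nabla f_k(\hat u_{k-1})$ of norm at most one. Let $\bar b_k$ be the conditional mean of $\hat b_k$. We obtain
$$\mathbb E\|\hat b_k\|^2\le(1+L_f^2/n_0)^K\le3,\qquad\mathbb E\|\hat b_{k-1}-\bar b_{k-1}\|^2\le\mathbb E\|\hat b_k-\bar b_k\|^2+3L_f^2/n_0.$$
Telescoping the product of mean Jacobians gives $\|\bar b_0-\nabla F(x)\|\le L_f\sum_k\|\hat u_{k-1}-u_{k-1}\|$. Together with (1), this shows that the gradient error $e=\hat b_0-\nabla F(x)$ satisfies
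$$\mathbb E\|e\|^2\le L_f^2(3K+\sigma^2K^3)/n_0.\tag{14}$$

Let $x^+$ be the next iterate. Smoothness, strong convexity and the optimality condition for the projection give
$$F(x^+)-F(x_*)\le\frac{L-\mu}2\|x-x_*\|^2-\frac L2\|x^+-x_*\|^2-\langle e,x^+-x_*\rangle.$$
The last term is at most
$$\|e\|^2/\mu+\tfrac\mu4\|x^+-x_*\|^2\le\|e\|^2/\mu+\tfrac12\big(F(x^+)-F(x_*)\big).$$
Consequently,
$$F(x^+)-F(x_*)+L\|x^+-x_*\|^2\le(1-\mu/L)\,L\|x-x_*\|^2+2\|e\|^2/\mu.$$
Take expectations and iterate $T$ times. The initial distance to $x_*$ is at most 2, and $(1-\mu/L)^T\le1/n$. Substituting (14) proves the theorem. ∎
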